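# The exact asymptotic cost of solving a scalar nonlinear equation from perturbed function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of a simple zero of an infinitely differentiable function of one variable from perturbed function values. A value with error at most $\delta$ costs $c(\delta)$. For standard cost functions, the total cost of an $\varepsilon$-approximation was known up to a constant factor, with lower bounds for a prescribed iteration. We find the minimal cost over all algorithms up to a factor $1+o(1)$. If the price of $N$ bits varies regularly with index $\alpha>0$, the minimal cost is asymptotic to $C(\alpha)c(\varepsilon)$, where $C(\alpha)$ is given by an explicit variational formula. We evaluate this constant for $\alpha=1$ and for all $\alpha\ge3$. In particular, $2.7774<C(1)<2.7776$, which answers Brent's question whether the constant $2.8085\ldots$ of inverse quadratic interpolation can be lowered. We also obtain exact asymptotics for slowly varying bit prices and for costs that are powers of $1/\delta$.

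## 1. Introduction

When function values are available only approximately, and precision has a price, a method for solving $F(x)=0$ has to choose both the evaluation points and the precisions. This paper is concerned with the best such choice.

Kacewicz [1] analyzed a given iteration whose steps can be performed with accuracy $\delta$ at cost $c(\delta)$. For superlinearly convergent iterations, he showed that suitable precisions give total cost $\Theta(c(\varepsilon))$ for a class of cost functions containing $\delta^{-\sigma}$ and $\log 1/\delta$. For $c(\delta)=\log\log1/\delta$ he obtained $\Theta(c(\varepsilon)^2)$. The constants in his upper and lower bounds do not match. Moreover, the lower bounds concern the prescribed iteration, and assume that perturbations never accelerate it.

The best constants known to us are due to Brent [2,3]. He considered scalar equations for which the time $w(N)$ of an $N$-bit evaluation satisfies $w(\lambda N)\sim\lambda^\alpha w(N)$ with $\alpha\ge1$. For $\alpha<4.6056\ldots$, his best method is inverse quadratic interpolation. It costs asymptotically $2.8085\ldots w(N)$ for $\alpha=1$, and $1.5586\ldots w(N)$ for $\alpha=3$. He proved the lower bound $1$ on such constants, asked whether $2.8085\ldots$ can be improved [2, Section 5], and left the minimal constant open for every finite $\alpha$ [3, Section 8].

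More recent work optimizes precisions within a given method [4,5], or finds the optimal order of the cost in convex optimization [6]. For exact evaluations, limits on the speed of zero-finding go back to Brent, Winograd and Wolfe [7]; see [8,9] for recent results. None of these papers determines the constants above.

We determine the minimal total cost $\operatorname{comp}(\varepsilon)$ for smooth scalar equations, over all adaptive algorithms that use perturbed function values (Theorems 1–3). For the three types of cost function considered in [1], with $\log=\log_2$, the results are as follows.

| $c(\delta)$ for small $\delta$ | $\operatorname{comp}(\varepsilon)$ is asymptotic to |
|---|---|
| $C_0\,\delta^{-\sigma}$, $\sigma>0$ | $c(\varepsilon/2)$, under the normalization $F'\ge1/2$ |
| $C_0(\log1/\delta)^\alpha$, $\alpha>0$ | $C(\alpha)\,c(\varepsilon)$ |
| $C_0\log\log1/\delta$ | $c(\varepsilon)^2/(2C_0)$ |

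No assumption is made about the effect of perturbations on convergence. In the last two cases the lower bounds also hold for randomized algorithms.

In Section 5 we characterize $C(1)\approx2.7775$ by a recurrence (Theorem 5), and we prove (Theorem 4) that
$$
C(\alpha)=1+\Bigl(1+\sum_{m\ge1}\bigl(m(m+1)\bigr)^{-\alpha/(\alpha-1)}\Bigr)^{1-\alpha}\qquad\text{for }\alpha\ge3 .
$$
For other $\alpha>0$ the constant is left in variational form. Unlike those of [1], our upper bounds are restricted to scalar equations. The lower bounds carry over to systems.

## 2. Algorithms based on perturbed function values

Let $I=[-\frac12,\frac12]$, and fix numbers $M_j\ge1$ for $j\ge2$. The class $\mathcal F$ consists of all $F\in C^\infty(I)$ that have a zero $\zeta\in[-\frac14,\frac14]$ and satisfy
$$
\tfrac12\le F'\le2,\qquad |F^{(j)}|\le M_j\quad(j\ge2).
$$
After rescaling, any $C^\infty$ function near a simple zero belongs to such a class.

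An algorithm successively selects finitely many points $x_i\in I$ and precisions $\delta_i\in(0,1]$, and receives numbers $y_i$ with $|y_i-F(x_i)|\le\delta_i$. It then returns an approximation to $\zeta$. All its decisions are Borel functions of the data received so far. A randomized algorithm may also use an independent random seed.

### 2.1. The cost function and the complexity

Let $c$ be positive and nonincreasing on $(0,1]$. The total cost of a run is $TC=\sum_i c(\delta_i)$. We define $\operatorname{comp}(\varepsilon)$ as the infimum of the worst-case total cost over deterministic algorithms whose error is at most $\varepsilon$ for all $F\in\mathcal F$ and all admissible data.

Throughout, $N=\log1/\varepsilon$ and $w(t)=c(2^{-t})$. We say that $c$ has *index* $\alpha\ge0$ if
$$
\lim_{t\to\infty}w(\lambda t)/w(t)=\lambda^\alpha\qquad\text{for all }\lambda>0. \tag{1}
$$
Since $w$ is monotone, the convergence is then locally uniform in $\lambda$, and $w(t)=t^{\alpha+o(1)}$. For index $0$ we shall need
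$$
W(N)=\int_0^{\log N}w(2^s)\,ds .
$$
In that case $w(N)=o(W(N))$, because $W(N)\ge\lambda w(2^{-\lambda}N)$ for each fixed $\lambda$ and large $N$.

### 2.2. Precision schemes

A pair $(a,n)$ will represent an evaluation with precision $\varepsilon^n$ at distance about $\varepsilon^a$ from $\zeta$. Take $\eta>0$ and pairs $(a_k,n_k)$, $1\le k\le K$, with $0<a_1\le\dots\le a_K$ and $n_k>0$. For $m=0,1,\ldots$ define
$$
D_m^0=\eta,\qquad D_m^k=\max\bigl\{D_m^{k-1},\ \min(n_k-ma_k,\ D_{m+1}^{k-1}+a_k)\bigr\}. \tag{2}
$$
Informally, $\varepsilon^{D_m^k}$ is the uncertainty in the $m$th Taylor coefficient after $k$ evaluations. By induction, $D_m^k$ is nonincreasing in $m$, and nondecreasing in $k$ and $\eta$.

The list of pairs is an *$\eta$-scheme* if
$$
a_k\le D_0^{k-1}\quad(1\le k\le K),\qquad D_0^K\ge1 .
$$
For $\alpha>0$ we set
$$
V_\alpha(\eta)=\inf_{\eta\text{-schemes}}\ \sum_k n_k^\alpha,\qquad C(\alpha)=\lim_{\eta\to0^+}V_\alpha(\eta). \tag{3}
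$$
The limit exists because $V_\alpha$ is nonincreasing. It is at least $1$, since for $\eta<1$ some $n_k$ is at least $1$. Two consecutive copies of $(b,2b)$ make $D_0\ge2b$. Taking $b=2^{-J},\dots,\frac14,\frac12$ therefore gives $C(\alpha)\le2/(1-2^{-\alpha})$.

**Lemma 1.** *Fix $k\ge1$, and put $E_m=D_m^{k-1}+ma_k$ and $E_m'=D_m^k+ma_k$. Then $E_0\le E_1\le\cdots$, and*
$$
E_m'=\max\{E_m,\min(n_k,E_{m+1})\}. \tag{4}
$$

**Proof.** Formula (4) restates (2). Monotonicity is clear for $k=1$. If it holds for $k$, then $E_m\le E'_m\le E_{m+1}$, so $E'_m$ is nondecreasing in $m$. The sequence for $k+1$ is $E_m'+m(a_{k+1}-a_k)$, which is also nondecreasing. □

Hence a pair with $n_k\le D_0^{k-1}$ changes no $D_m$ and may be deleted. We call a scheme without such pairs *reduced*. In a reduced scheme $n_k>\max(\eta,a_k)$, and
$$
D_0^k=\min(n_k,\ D_1^{k-1}+a_k)\le\min(n_k,\ 2D_0^{k-1}). \tag{5}
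$$

The next lemma links the upper and lower bounds. Its first set will supply interpolation nodes, and its second the zeros of a polynomial that an algorithm cannot detect. Put $(a_0,n_0)=(0,\eta)$ and
$$
\rho_i(T)=n_i+\sum_{j\in T}(a_j-a_i)^+ .
$$

**Lemma 2.** *For any list as in (2) and any $0\le k\le K$, there are $T,S\subset\{1,\dots,k\}$ such that*
$$
\rho_i(T)\ge D_0^k\quad(i\in T\cup\{0\}),\qquad \rho_i(S)\le D_0^k\quad(i\in\{0,\dots,k\}\setminus S).
$$

**Proof.** We show by induction on $k$ that, for every $m$, there are sets satisfying these inequalities with $\rho_i-ma_i$ in place of $\rho_i$ and $D_m^k$ in place of $D_0^k$. For $k=0$ take empty sets. For $U\subset\{1,\dots,k-1\}$ and $i<k$ we have
$$
\rho_i(U\cup\{k\})-ma_i=\rho_i(U)-(m+1)a_i+a_k ,
$$
while $\rho_k(U)=\rho_k(U\cup\{k\})=n_k$.

If $D_m^k=D_m^{k-1}$, keep the set $T$ for $(k-1,m)$. Otherwise $D_m^k$ equals the minimum in (2), and we add $k$ to the set $T$ for $(k-1,m+1)$.

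If $n_k-ma_k\le D_m^k$, keep the set $S$ for $(k-1,m)$. Otherwise $D_{m+1}^{k-1}+a_k\le D_m^k$, and we add $k$ to the set $S$ for $(k-1,m+1)$. □

The initial condition in (2) grants some information for free. The following lemma will allow us to pay for it.

**Lemma 3.** *For all $\alpha,\theta>0$ there are $\eta<\frac14$ and a reduced $\eta$-scheme of some length $K$ with $\sum n_k^\alpha\le C(\alpha)+\theta$ and $K\eta^\alpha\le\theta$.*

**Proof.** Take an $\eta_0$-scheme with $\sum n_k^\alpha\le C(\alpha)+\theta$, and let $K(\eta)=\#\{k:n_k>\eta\}$. Since $\int_0^\infty\alpha\eta^{\alpha-1}K(\eta)\,d\eta=\sum n_k^\alpha$, some $\eta\in(\eta_0,\frac14)$ satisfies
$$
K(\eta)\eta^\alpha\le\frac{C(\alpha)+\theta}{\alpha\ln(1/(4\eta_0))}.
$$
The right side is at most $\theta$ if $\eta_0$ is small. Regard the list as an $\eta$-scheme and reduce it. At most $K(\eta)$ pairs remain. □

## 3. Interpolatory methods—upper bounds on the complexity

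We turn schemes into algorithms by inverse interpolation with variable precision, as Brent [2,3] did for stationary methods. Here the pairs need not be ordered. We say that a set $T$ of indices *supports* $R>0$ if
$$
\sum_{j\in T}a_j\ge R\qquad\text{and}\qquad\rho_i(T)\ge R\quad(i\in T).
$$

**Lemma 4.** *Let $0<a_k<n_k$ for $1\le k\le K$, and let $b,a_{K+1}>0$. Suppose that each $a_k$, $1\le k\le K+1$, is at most $b$ or is supported by a subset of $\{1,\dots,k-1\}$. Then there are $A,h_0>0$, depending only on these numbers and on $\mathcal F$, with the following property. Given $h\le h_0$ and $z$ with $|z-\zeta|\le h^b$, evaluations with precisions $h^{n_1},\dots,h^{n_K}$ yield an approximation with error at most $Ah^{a_{K+1}}$.*

**Proof.** We construct inductively $z_k$ with $|z_k-\zeta|\le A_kh^{a_k}$. Given $z_k$ with $k\le K$, evaluate $F$ at $x_k=z_k+B_kh^{a_k}$, where $B_k=\max(2A_k,40B_{k-1})$ and $B_0=1$. For small $h$ we have $x_k\in I$ and
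$$
\tfrac15B_kh^{a_k}\le y_k\le4B_kh^{a_k}.
$$
Thus any two of the $y_i$ differ by a factor of at least $2$, whether or not their exponents are equal.

If $a_k\le b$, take $z_k=z$. Otherwise let $T\subset\{1,\dots,k-1\}$ support $a_k$, and put
$$
z_k=\sum_{i\in T}\ell_ix_i,\qquad \ell_i=\prod_{j\in T\setminus\{i\}}\frac{y_j}{y_j-y_i}.
$$
Each factor has modulus at most $2\min(1,y_j/y_i)$, so $h^{n_i}|\ell_i|=O(h^{\rho_i(T)})$.

The inverse $G=F^{-1}$ is defined on $[-\frac18,\frac18]$, and each of its derivatives is bounded uniformly over $\mathcal F$. Also $G(0)=\zeta$ and $|x_i-G(y_i)|\le2h^{n_i}$. The Lagrange remainder formula gives
$$
|z_k-\zeta|\le O\Bigl(\prod_{j\in T}y_j\Bigr)+2\sum_{i\in T}h^{n_i}|\ell_i|=O(h^{a_k}).\qquad\square
$$

### 3.1. Stationary methods

Fix $r\ge2$ and put $p=3\cdot2^{r-3}$. Apply Lemma 4 with $b=1$, $(a_1,\dots,a_{r+1})=(1,1,2,\dots,2^{r-1})$ and all $n_k=2^{r-1}$. This is a version of the derivative-free method of Kung and Traub [10]. There is $t_0\ge1$ such that, for $h\le2^{-t_0}$, it reduces the error from $h$ to $h^p$ by $r$ evaluations with precision $h^{4p/3}$.

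Let $J$ be the largest integer with $N/p^J\ge t_0$. The accuracy $2^{-pt_0}$ can be reached at constant cost, by evaluation on a fixed grid. Passing through the accuracies $2^{-N/p^j}$ for $j=J,\dots,0$, we obtain
$$
\operatorname{comp}(2^{-N})\le O(1)+r\sum_{j=0}^{J-1}w\Bigl(\frac{4N}{3p^j}\Bigr). \tag{6}
$$

If $c$ has positive index, then $w(t/p)\le p^{-\alpha/2}w(t)$ for large $t$. Hence (6) gives, as in [1,2], a constant $A_0$ such that
$$
\operatorname{comp}(2^{-N})\le A_0w(N)\qquad\text{for large }N. \tag{7}
$$

If $c$ has index $0$, then $w(4t/3)\sim w(t/p)$. Comparing the sum with an integral, we bound (6) by $(r/\log p+o(1))W(N)$. The factor $r/\log p$ tends to $1$ as $r\to\infty$.

Now let $c(\delta)=C_0\delta^{-\sigma}$. By (6), a point $z$ with error $\varepsilon^{2/3}$ costs $O(\varepsilon^{-8\sigma/9}\log N)$. A difference quotient with step $\varepsilon^{2/5}$ and precision $\varepsilon^{4/5}$ gives $d=F'(\zeta)+O(\varepsilon^{2/5})$. Both costs are $o(c(\varepsilon))$. Fix $\theta\in(0,1)$ and obtain a value $y$ of $F(z)$ with precision $(1-\theta)\varepsilon/2$. Then $|z-y/d-\zeta|\le(1-\theta+o(1))\varepsilon$. The total cost is $((1-\theta)^{-\sigma}+o(1))c(\varepsilon/2)$, and $\theta$ is arbitrary.

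### 3.2. Methods defined by schemes

Let $c$ have index $\alpha>0$, and take a scheme from Lemma 3. Put $K$ copies of the pair $(\eta/K,2\eta)$ in front of it, and set $b=\eta/K$.

Let $T$ be the set from Lemma 2 for the first $k$ original pairs, and enlarge it by all the new pairs. The enlarged set supports $D_0^k$. Indeed, its exponents sum to $\rho_0(T)\ge D_0^k$, and the inequalities for $i\in T$ persist. For a new pair we have
$$
2\eta+\sum_{j\in T}(a_j-\eta/K)^+\ge\eta+\sum_{j\in T}a_j\ge D_0^k .
$$

Thus Lemma 4 applies with final exponent $1$. Take $h=\varepsilon/A$, and compute the starting point by (7). By (1), the total cost is at most
$$
\Bigl(A_0\eta^\alpha+K(2\eta)^\alpha+\sum n_k^\alpha+o(1)\Bigr)w(N)\le\bigl(C(\alpha)+(1+A_0+2^\alpha)\theta+o(1)\bigr)c(\varepsilon).
$$
Here $\theta$ is arbitrary, and $A_0$ does not depend on it. Define
$$
L(\varepsilon)=\begin{cases}C(\alpha)c(\varepsilon)&\text{if $c$ has index }\alpha>0,\\ W(\log1/\varepsilon)&\text{if $c$ has index }0,\\ c(\varepsilon/2)&\text{if }c(\delta)=C_0\delta^{-\sigma},\ \sigma>0.\end{cases} \tag{8}
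$$
The estimates of this section prove the following result.

**Theorem 1.** *In each case of (8), $\operatorname{comp}(\varepsilon)\le(1+o(1))L(\varepsilon)$ as $\varepsilon\to0$.*

## 4. Arbitrary algorithms—lower bounds on the complexity

We show that, for a random equation, a successful run of any algorithm contains a scheme with high probability. Changing $F$ by a polynomial that vanishes at earlier nodes is a classical device, cf. [7]. Gaussian conditioning is standard in the study of noisy information, see [11].

Let $\xi_j,\chi_i$ be independent standard normal variables, and put
$$
F(x)=x+\sum_{j\ge0}\tau_j\xi_jx^j,\qquad \tau_j=\frac{2^{-j-5}}{j!},\qquad y_i=F(x_i)+\frac{\delta_i\chi_i}{N}. \tag{9}
$$
By Markov's inequality, the event $\mathcal E=\{\sum j!\,\tau_j|\xi_j|\le\frac18\}$ has probability at least $\frac12$. On $\mathcal E$, the function $F(x)-x$ and all its derivatives are bounded by $\frac18$ on $I$, so $F\in\mathcal F$.

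Consider an algorithm that makes at most $Q$ evaluations. Project its output onto $I$, and regard it as the last of the points $x_i$. For a polynomial $g=\sum g_jx^j$, let
$$
\|g\|_k^2=\sum_j g_j^2/\tau_j^2+N^2\sum_{i\le k}g(x_i)^2/\delta_i^2 .
$$

**Lemma 5.** *With probability at least $1-N^{-2}$, all points $x_{k+1}$ of the run and all polynomials $g\ne0$ satisfy*
$$
|F(x_{k+1})|\ge\frac{|g(x_{k+1})|}{N^2(Q+1)\|g\|_k}. \tag{10}
$$

**Proof.** Put $u(x)=(\tau_jx^j)_j\in\ell^2$, and condition on the seed and on $y_1,\dots,y_k$. Each $x_i$ and $\delta_i$ is determined by the seed and the earlier data. By Bayes' formula, $\xi$ is therefore conditionally Gaussian with covariance $P^{-1}$, where
$$
P=\mathrm{Id}+N^2\sum_{i\le k}\delta_i^{-2}\,u(x_i)\otimes u(x_i).
$$
Hence $F(x_{k+1})$ is conditionally normal with variance $v^2=\langle u(x_{k+1}),P^{-1}u(x_{k+1})\rangle>0$. The Cauchy–Schwarz inequality, applied with the vector $(g_j/\tau_j)_j$, gives $|g(x_{k+1})|\le v\|g\|_k$ for all $g$. Whatever its mean, a normal variable with variance $v^2$ lies in $(-tv,tv)$ with probability at most $t$. Take $t=N^{-2}(Q+1)^{-1}$ and sum over $k$. □

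Given $\eta>0$, call an evaluation *fine* if $\delta_i<\varepsilon^\eta$.

**Lemma 6.** *Let $Q\le N^q$ and $N\ge2$. Consider a run on which $\mathcal E$ and (10) hold and the final error is at most $\varepsilon$. Write $|x_i-\zeta|=\varepsilon^{a_i}$ and $\delta_i=\varepsilon^{n_i}$, and let $K$ be the number of fine evaluations. Then their pairs $(a_i,n_i+\theta)$, sorted by $a_i$, form an $(\eta+\theta)$-scheme, where*
$$
\theta=A_q(K+1)\frac{\log N}{N}
$$
*and $A_q$ depends only on $q$.*

**Proof.** The $a_i$ are positive, and they are finite by (10) with $g=1$. Apply (2), with initial value $\eta$, to the sorted fine pairs $(a_i,n_i)$. Let $D(s)$ be the value of $D_0$ after all pairs with $a_i<s$. We claim that
$$
s\le D(s)+\theta \tag{11}
$$
if $s=1$ or if $s$ is the exponent $a_i$ of a fine point. This suffices, because adding $\theta$ to $\eta$ and to all $n_i$ adds $\theta$ to all $D_m^k$.

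For some $l\in\{0,\dots,K\}$ and $s'=s-l/N$, no fine exponent lies in $[s'-1/N,s')$. Among the fine points and the output, let $x=x_{k+1}$ be the first in time whose exponent is at least $s'$. Let $S$ be the set from Lemma 2 for the fine pairs with $a_i<s'$. Put
$$
D=D(s'),\qquad v=D-\sum_{j\in S}a_j,\qquad g(t)=\varepsilon^v\prod_{j\in S}(t-x_j).
$$
Then $v\ge\eta$, since $\rho_0(S)\le D$. The polynomial may involve points chosen after $x$. This is allowed, because (10) holds for all polynomials simultaneously.

For $j\in S$ we have $a_j<s'-1/N$, so $|x-x_j|\ge\frac12\varepsilon^{a_j}$. Therefore $|g(x)|\ge2^{-K}\varepsilon^D$.

Next consider an evaluation $i$ made before $x$. If it is not fine, then $|g(x_i)|\le\varepsilon^\eta\le\delta_i$. If $i\in S$, then $g(x_i)=0$. In the remaining case $i$ is fine and $a_i<s'$. Using $|x_i-x_j|\le2\varepsilon^{\min(a_i,a_j)}$ and $\rho_i(S)\le D$, we get
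$$
|g(x_i)|\le2^K\varepsilon^{D-\sum_{j\in S}(a_j-a_i)^+}\le2^K\delta_i .
$$
Also $\sum|g_j|\le2^K$, and so $\|g\|_k\le2^K(2^{K+5}K!+N\sqrt Q)$. Since $K\le Q\le N^q$, inequality (10) yields
$$
2\varepsilon^{s'}\ge|F(x)|\ge\varepsilon^DN^{-O(K+1)},
$$
with a constant depending only on $q$. Taking logarithms, and using $s\le s'+K/N$ and $D\le D(s)$, we obtain (11). □

Let $c$ have index $\alpha\ge0$, and fix $\kappa\in(0,1)$. Stop the given algorithm before its cost exceeds $B=(1-\kappa)L(\varepsilon)$. It then makes at most $Q=\lfloor B/c(1)\rfloor\le N^{\alpha+o(1)}$ evaluations. We show that, for large $N$, no run satisfies the hypotheses of Lemma 6.

*The case $\alpha>0$.* Fix $\eta$ with $V_\alpha(2\eta)>(1-\kappa)C(\alpha)$. Then $K\le B/w(\eta N)=O(1)$, so $\theta\to0$. The fine $n_i$ exceed $\eta$, and they are bounded because $w(n_iN)\le B$. By (1) and Lemma 6,
$$
TC\ge(1-o(1))\,w(N)\sum_{i\text{ fine}}(n_i+\theta)^\alpha\ge(1-o(1))V_\alpha(2\eta)w(N)>B,
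$$
a contradiction.

*The case $\alpha=0$.* Take $\eta=N^{\kappa/2-1}$. Since $K\le N^{o(1)}$, we have $\theta\le\eta$ for large $N$. Reduce the scheme of Lemma 6. By (5), as long as $2^{-j}>2\eta$, there is a pair $j$ places before the last one, and it satisfies $n_i+\theta\ge2^{-j}$. As $n_i>\theta$, this gives $n_i\ge2^{-j-1}$. By the monotonicity of $w$,
$$
TC\ge\sum_{j\ge1,\ 2^{-j}>\eta}w(2^{-j}N)\ge\int_{(\kappa/2)\log N}^{\log N-1}w(2^s)\,ds\ge\Bigl(1-\frac\kappa2\Bigr)W(N)-w(N)>B,
$$
again a contradiction.

Finally, we make the model admissible. Let $\mathbf P$ be the law of $F$ conditioned on $\mathcal E$, and truncate each $\chi_i$ to $[-N,N]$. Conditioning at most doubles probabilities. Truncation affects the stopped run with probability at most $2Qe^{-N^2/2}$. We arrive at the following theorem.

**Theorem 2.** *Let $c$ have index $\alpha\ge0$, and let $\kappa\in(0,1)$. Draw $F\in\mathcal F$ from $\mathbf P$, and use the truncated perturbations just described. For all sufficiently small $\varepsilon$, every deterministic or randomized algorithm satisfies*
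$$
\operatorname{Prob}\bigl\{\text{error}\le\varepsilon\ \text{ and }\ TC\le(1-\kappa)L(\varepsilon)\bigr\}\le3(\log1/\varepsilon)^{-2}.
$$

The measure $\mathbf P$ does not depend on $\varepsilon$. Given algorithms for $\varepsilon=2^{-N}$, $N=1,2,\ldots$, the Borel–Cantelli lemma shows that almost surely only finitely many succeed within this budget. The bound thus also applies when a typical $F$ is fixed and $N\to\infty$, which is the setting of [2,3].

For $c(\delta)=C_0\delta^{-\sigma}$ a two-function argument suffices. Let $\varepsilon<\frac14$, and run a deterministic algorithm on exact values of $F(x)=x/2$. If all $\delta_i>\varepsilon/2$, then for some $d\in(\varepsilon,\frac14]$ the same data are admissible for both functions $(x\pm d)/2$. Their zeros are more than $2\varepsilon$ apart, so the algorithm fails on one of them. Hence $\operatorname{comp}(\varepsilon)\ge c(\varepsilon/2)$.

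Together with Theorems 1 and 2, this gives our main result.

**Theorem 3.** *For the class $\mathcal F$ and each cost function covered by (8),*
$$
\lim_{\varepsilon\to0}\frac{\operatorname{comp}(\varepsilon)}{L(\varepsilon)}=1 .
$$

If $c(\delta)=C_0\log\log1/\delta$ for small $\delta$, then $W(N)\sim\frac12C_0(\log N)^2$, as stated in the Introduction. The lower bounds remain valid, for algorithms using perturbed values, in any class of systems containing the maps $(F(x_1),x_2,\dots,x_d)$ with $F\in\mathcal F$. Indeed, one evaluation of $F$ simulates one evaluation of such a map.

## 5. Application to multiple-precision zero-finding

In the model of [2,3], $c$ has index $\alpha\ge1$ and an $N$-bit arithmetic operation takes time $o(w(N))$. The construction in Lemma 4 uses a bounded number of operations, and its denominators are bounded below by powers of $h$. Thus $O(\log 1/h)$-bit arithmetic suffices, and the overhead is negligible. Consequently, $C(\alpha)$ is the optimal asymptotic constant for methods that access $F$ only through evaluations. We now compute it for $\alpha\ge3$ and for $\alpha=1$.

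### 5.1. Cost functions of index greater than one

Let $\alpha>1$, and put
$$
\beta=\frac{\alpha}{\alpha-1},\qquad Z=1+\sum_{m\ge1}\bigl(m(m+1)\bigr)^{-\beta}.
$$

Consider a reduced $\eta$-scheme with $\eta<\frac14$. By (5), $K\ge3$ and $n_K\ge1$. For $n_k\ge E_0$, formula (4) gives
$$
E_0'+E_1'\le\min(n_k,E_1)+\max(n_k,E_1)=n_k+E_1.
$$
Using this for $k=K-1$, we find
$$
1\le D_1^{K-1}+a_K\le D_1^{K-1}+D_0^{K-1}\le n_{K-1}+D_1^{K-2}.
$$
If $m\ge1$ and $D_m^k>D_m^{k-1}$, then a weighted average of the two terms in the minimum in (2) gives
$$
\frac{D_m^k}{m}\le\frac{n_k}{m(m+1)}+\frac{D_{m+1}^{k-1}}{m+1}.
$$
Tracing $D_1^{K-2}$ backwards, we obtain indices $K-2\ge i_1>i_2>\cdots$ such that
$$
1-\eta\le n_{K-1}+\sum_m\frac{n_{i_m}}{m(m+1)}\le Z^{1/\beta}\Bigl(\sum_{k<K}n_k^\alpha\Bigr)^{1/\alpha}.
$$
The last step is Hölder's inequality. Letting $\eta\to0$ gives $C(\alpha)\ge1+Z^{1-\alpha}$.

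For $\alpha\ge3$ we construct matching schemes. Put $\gamma=\beta-1\le\frac12$ and $u_0=1/Z$. For $m\ge1$ let
$$
u_m=\frac{(m(m+1))^{-\gamma}}{Z},\qquad R_m=m\sum_{j\ge m}\frac{u_j}{j(j+1)},\qquad b_m=R_m-R_{m+1}.
$$
Then $R_1=1-u_0$, $R_m<u_m$, and
$$
u_m=R_m+mb_m=R_{m+1}+(m+1)b_m,\qquad u_m-u_{m+1}=(m+1)(b_m-b_{m+1}).
$$
So the $b_m$ are positive and decreasing.

For $j\ge2$ we have $(j(j+1))^{-3/2}\ge\frac{\sqrt6}{5}\bigl(j^{-2}-(j+1)^{-2}\bigr)$. Since $\gamma\le\frac12$, it follows that
$$
\frac{R_{m+1}}{u_m}\ge(m+1)\sqrt{m(m+1)}\sum_{j>m}(j(j+1))^{-3/2}\ge\frac{\sqrt6}{5}\sqrt{\frac m{m+1}}>\frac13 .
$$
This implies $b_m\le R_{m+1}$ and $(u_0-u_1)/2=(2^\gamma-1)u_1/2\le R_2$. The number $a=b_1+(u_0-u_1)/2$ therefore satisfies
$$
b_1\le a\le R_1,\qquad R_2+a=u_0-a,\qquad R_1+a\le u_0 .
$$

For each $J\ge1$, the list
$$
(b_J,u_J),\ \dots,\ (b_1,u_1),\ (a,u_0),\ (R_1+a,1)
$$
is an $R_{J+1}$-scheme. Indeed, by induction, before $(b_m,u_m)$ we have $D_0\ge D_{m+1}\ge R_{m+1}\ge b_m$, and after it $D_m\ge R_m$. The pair $(a,u_0)$ is then allowed, and gives $D_0\ge R_1+a$ and $D_1\ge u_0-a$. The last pair gives $D_0\ge1$.

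Since $R_{J+1}\to0$ and $\sum_{m\ge0}u_m^\alpha=Z^{1-\alpha}$, we have proved the following.

**Theorem 4.** *For every $\alpha>1$ we have $C(\alpha)\ge1+Z^{1-\alpha}$. Equality holds for all $\alpha\ge3$.*

For example, $C(3)=1.4585\ldots$, compared with $1.5586\ldots$ for inverse quadratic interpolation.

### 5.2. Cost functions of index one

This case includes the bit cost $c(\delta)=C_0\log1/\delta$ of [1]. For $t\in(0,1)$, put $s_0=2+t$ and $\mu_1=1+t$. For $j\ge1$ define
$$
s_j=s_{j-1}+\mu_j,\qquad H_j=\sum_{k=0}^j(1-|j-s_k|)^+,\qquad \mu_{j+1}=2\mu_j-2+H_j. \tag{12}
$$

**Lemma 7.** *There is $t\in(0.7774,0.7776)$ such that $1\le\mu_j\le2$ for all $j\ge1$.*

**Proof.** Each $\mu_j$ is continuous in $t$. If $\mu_1,\dots,\mu_j\ge1$, then $s_0,\dots,s_j$ are at least one apart, so $0\le H_j\le1$.

Let $U_-$ and $U_+$ be the sets of $t$ for which the sequence first leaves $[1,2]$ downwards and upwards, respectively. After a term equal to $2$, all terms are at least $2$. After a term equal to $1$ that precedes the first exit, the sequence stays at $1$ or exits downwards. Thus all terms before a downward first exit are less than $2$, and all terms before an upward first exit exceed $1$. The disjoint sets $U_\pm$ are therefore open.

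For $t\in[0.7774,0.7776]$, recurrence (12) gives the following values of $\mu_1,\dots,\mu_{15}$:
$$
\begin{gathered}
1+t,\quad 2t,\quad 3t-1,\quad 7t-4,\quad 12t-8,\quad 26t-19,\quad 48t-36,\quad 93t-71,\\
179t-138,\quad 372t-288,\quad 718t-557,\quad 1410t-1095,\\
2772t-2154,\quad 5644t-4387,\quad 11095t-8625.
\end{gathered}
$$
At $t=0.7774$ the first exit is $\mu_{13}=0.9528$. At $t=0.7776$ it is $\mu_{15}=2.472$. By connectedness, some intermediate $t$ lies in neither $U_-$ nor $U_+$. □

Fix any $t\in(0,1)$ for which all $\mu_j\in[1,2]$. We shall prove that $C(1)=s_0$.

Put $s_{-1}=0$. For $i,k\ge0$, let $q_{ik}$ be the length of $[s_{k-1},s_k]\cap[i,\infty)$. For $i\ge1$, let $p_{ik}=q_{i-1,k}-q_{ik}$. Since $s_k>k+2$, for $i\ge1$ we have $q_{ii}=\mu_i$, $\sum_{k<i}p_{ik}=1$, and $p_{ik}=0$ for $k\ge i$. Both bounds rest on the identity
$$
\sum_{k<i}q_{ik}-\sum_{k<i}(i-1-k)p_{ik}=\mu_i\qquad(i\ge1). \tag{13}
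$$
To verify it, note that the left side equals $s_{i-1}-2i+1+\sum_{k\ge0}\min\{1,(i-s_k)^+\}$. This is $\mu_1$ for $i=1$, and its increment from $i$ to $i+1$ is $\mu_i-2+H_i=\mu_{i+1}-\mu_i$.

*The lower bound.* Take a scheme from Lemma 3, and define
$$
\Psi_i=\sum_{k=0}^iq_{ik}D_{i-k}^{K-i},\qquad 0\le i\le K.
$$
Then $\Psi_0\ge s_0$ and $\Psi_K=\eta(s_K-K)\le4K\eta\le4\theta$.

Let $(a,n)$ be the pair with number $K-i+1$, and use the notation of Lemma 1 for it. We claim that
$$
\sum_{k<i}q_{i-1,k}E'_{i-1-k}-n\le\sum_{k<i}q_{ik}E_{i-k}. \tag{14}
$$
By (4), the left side is a continuous piecewise linear function of $n\ge E_0$. Its slope is $q_{i-1,k}-1$ on $(E_{i-1-k},E_{i-k})$, and $-1$ beyond $E_i$.

Let $l$ be the least index with $s_l\ge i$. Then $q_{i-1,k}\ge1$ for $k\ge l$, and $q_{i-1,k}<1$ for $k<l$. Hence the maximum is attained at $n=E_{i-l}$. At this point $E'_{i-1-k}=E_{i-k}$ for $k\ge l$, and $E'_{i-1-k}=n$ for $k\in\{l-1,l\}$. Moreover, $q_{ik}=0$ for $k<l$, and $p_{ik}=0$ unless $k\in\{l-1,l\}$. So equality holds in (14) at the maximum, which proves the claim.

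Combining (14), (13) and $a\le D_0^{K-i}$, we get
$$
\Psi_{i-1}\le n+\sum_{k<i}q_{ik}D_{i-k}^{K-i}+\mu_ia\le n+\Psi_i .
$$
Summation gives $s_0\le\sum n_k+4\theta\le C(1)+5\theta$. Hence $C(1)\ge s_0$.

*The upper bound.* Fix $K\ge1$. Set $b_j=0$ for $j>K$, $b_K=\eta>0$, and
$$
b_k=2b_{k+1}-b_{\lceil s_k\rceil},\qquad k=K-1,\dots,0 .
$$
Since $\lceil s_k\rceil\ge k+3$, downward induction gives
$$
\eta\le b_{k+1}-b_{k+2}\le b_k-b_{k+1}\le b_{k+1}.
$$
Choose $\eta$ so that $b_0=1$. Then $\eta\le1/(K+1)$, and
$$
b_k\le\eta+\sum_{j>k}b_j\qquad(0\le k\le K). \tag{15}
$$
For $0\le k<i$, put
$$
r_{ik}=b_k-\sum_{k<j<i}(b_j-b_i),\qquad \nu_i=\max_{k<i}r_{ik}.
$$

We check that $(b_K,\nu_K),\dots,(b_1,\nu_1)$ is an $\eta$-scheme. Fix $0\le k\le K$. For $i=K+1,\dots,k+1$, once the pairs with subscripts at least $i$ have been processed, we have
$$
D_{i-1-k}\ge b_k-\sum_{k<j<i}b_j .
$$
For $i=K+1$ this is (15). The inductive step follows from (2) and $\nu_i\ge r_{ik}$. For $i=k+1$ it reads $D_0\ge b_k$, as required.

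It remains to bound $\sum\nu_i$. For $l<\min(K,i-1)$ we have
$$
r_{il}-r_{i,l+1}=b_i-b_{\lceil s_l\rceil}.
$$
Suppose that $p_{ik}>0$ and $k\le K$. Then $\lceil s_l\rceil\le i$ for $l<k$, and $\lceil s_l\rceil\ge i$ for $l\ge k$. So $k$ maximizes $r_{il}$ over $l\le\min(K,i-1)$. It follows that $r_{ik}=\nu_i$ if $i\le K$, and $r_{ik}\ge r_{iK}>0$ if $i>K$. For $k>K$ we have $r_{ik}=0$. Therefore
$$
\sum_{i=1}^K\nu_i\le\sum_{i\ge1}\sum_{k<i}p_{ik}r_{ik}.
$$
On the right, the coefficient of $b_0$ is $s_0$. For $j\ge1$, the coefficient of $b_j$ is
$$
\mu_j-\sum_{k<j}q_{jk}+\sum_{k<j}(j-1-k)p_{jk},
$$
which vanishes by (13). Thus $V_1(\eta)\le s_0$, and letting $K\to\infty$ gives $C(1)\le s_0$.

The equality $C(1)=2+t$ also shows that $t$ is unique. We have obtained our last result.

**Theorem 5.** *There is exactly one $t\in(0,1)$ for which the sequence $(\mu_j)$ in (12) stays in $[1,2]$, and $C(1)=2+t$. Consequently, for the class $\mathcal F$ and every cost function of index one,*
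$$
\lim_{\varepsilon\to0}\frac{\operatorname{comp}(\varepsilon)}{c(\varepsilon)}=C(1)\in(2.7774,\ 2.7776).
$$
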